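# Reconstruction of Formulas with Arbitrary Shape and Random Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reconstruction algorithm receives a blackbox for a polynomial and must output a small formula that computes it. Gupta, Kayal and Lokam gave a polynomial time algorithm for random multilinear formulas whose tree is complete and binary, whose variable partitions are random, and whose field is exponentially large. We relax all three assumptions. An adversary may choose the tree of alternating $+$ and $\times$ gates, the constants on its wires, and the partitions. We ask only that the affine forms at the leaves be independent and have some min-entropy. If there are $s$ leaves and the $+$ gates have fan-in at most $k$, we reconstruct *every* shape in time $s^{O(k^2+k\log s)}\mathrm{poly}(n,\log|\mathbb F|)$, over every finite field. For fixed $k$ the time is polynomial for all degree-balanced shapes and for all shapes of bounded Strahler number. For fixed $k$ the output is also no larger than the hidden formula, and can be made multilinear if the hidden formula is.

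The proof reads subformulas off the singular loci of complete intersections. In an unbalanced tree this determines a subformula only modulo other gates. We remove that ambiguity with tangent cones and a linear independence property of partial derivatives.

## 1 Introduction

Suppose that a polynomial $f\in\mathbb F[x_1,\dots,x_n]$ over a finite field is computed by a small hidden formula, and that we may evaluate $f$ at points of our choice. The reconstruction problem asks for a formula of comparable size that computes $f$. Efficient worst-case algorithms are known for restricted models, such as circuits of small depth and bounded top fan-in [Shp09, GKL12, BSV21]. For general formulas of unbounded depth, the published efficient algorithms assume that the formula is random or non-degenerate.

Gupta, Kayal and Lokam [GKL11] gave the first such algorithm. It reconstructs random multilinear formulas on the complete binary tree, with failure probability $2^{O(n)}/|\mathbb F|+n^{-\Omega(1)}$. Gupta, Kayal and Qiao [GKQ14] removed multilinearity. They work in characteristic zero, again on the complete binary tree, with dense random affine forms at the leaves. Coefficient sets of polynomial size suffice for them. Medini and Shpilka [MS21] showed that this algorithm also succeeds whenever the leaves are linearly independent. Gupta, Saha and Thankey [GST23] handle arbitrary trees, but they too need linearly independent leaves, so there can be at most $n$ of them. Another line of work [KS19, GKS20, BGKS22] allows a large top fan-in at constant depth, and is incomparable with ours.

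In this paper the tree is arbitrary and unknown, and it may have far more leaves than variables. Product gates have any fan-in, and sum gates have fan-in at most $k$. The algorithm takes quasi-polynomial time on every tree, even for polylogarithmic $k$. For fixed $k$ it takes polynomial time on a large class of trees that includes those of [GKL11, GKQ14]. For that class, over a fixed field, $O(\log s)$ bits of entropy per leaf suffice. On the distribution of [GKL11] itself, the error term $2^{O(n)}/|\mathbb F|$ becomes $n^2/|\mathbb F|$, and it disappears if the inner wires carry nonzero constants. We know of no earlier algorithm that allows more leaves than variables, unbounded depth and binary products, and that handles either sum fan-in three or unbalanced trees.

We borrow three ideas from [GKQ14]: restricting to a few variables and lifting afterwards (see also [Kay12]), locating the grandchildren of a gate through its singular locus, and recognizing them by their own singularities. Working modulo a factor to remove a product gate is familiar from depth three [Shp09]. Representing a variety by a generic "witness" point is standard in numerical algebraic geometry [SW05]. The new ingredients are a recursion modulo ideals of gates, the lifting step that keeps these ideals small on every tree, and the use of hashing to handle weak randomness and small fields.

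## 2 Definitions and Main Result

**Definition 2.1. *Alternating Formulas.*** An alternating formula $\Phi$ over $\mathbb F$ is a rooted tree of the following kind.

- The root is a $+$ gate.
- The children of a $+$ gate are $\times$ gates, called its *terms*. The wires from them carry nonzero constants of $\mathbb F$. Every $+$ gate other than the root has at least two terms.
- A $\times$ gate has at least two children, each a $+$ gate or a leaf. They are the *factors* of that term, and also of the $+$ gate above it.
- Each leaf $\lambda$ is labeled by an affine form $\ell_\lambda\in\mathbb F[x_1,\dots,x_n]$.

The *shape* of $\Phi$ is all of this data except the leaf labels. Its *fan-in* is the largest number of terms of a $+$ gate. A *node* is a $+$ gate or a leaf, and $d_a$ is the formal degree of node $a$, with leaves having degree 1. We write $\hat\Phi$ for the polynomial computed by $\Phi$.

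We let $\mathrm{size}(\Phi)$ be the total number of nonzero coefficients in the leaf labels. This is the size measure of [GKL11] once the affine forms are written out. The formula is *syntactic multilinear* if the factors of each term involve disjoint sets of variables.

Writing $g+h$ as $1\cdot g+1\cdot h$ and merging adjacent products turns any formula into an alternating formula of fan-in 2, with a constant factor more leaves. Thus every formula is a specialization of one of our shapes.

**Definition 2.2. *Skew and Strahler Number.*** The *skew* $w$ of a shape is the maximum, over nodes $a$, of the number of $+$ gates strictly above $a$ that have a factor of degree less than $d_a$.

The *Strahler number* $\sigma(a)$ is 0 for a leaf. For a $+$ gate it is the maximum of $\sigma$ over its factors, plus one if that maximum is attained at least twice. We write $\sigma$ for its value at the root.

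By induction, $\sigma\le\log_2 s$ for every shape with $s$ leaves. The quantity $\min(w,\sigma)$ is bounded in each of the following cases.

- All factors of each $+$ gate have the same degree. Then $w=0$.
- The shape is *$\delta$-balanced*, meaning that every factor of every $+$ gate $v$ has degree at least $\delta d_v$. If $v$ is the $j$-th $+$ gate above $a$ and is counted in $w$, then $\delta d_v<d_a\le(1-\delta)^jd_v$. Hence $w\le\delta^{-1}\ln\delta^{-1}$.
- The depth is bounded.
- Each $+$ gate has at most one factor that is not a leaf, as in Horner's rule. Then $\sigma=1$, although the depth may be linear in $s$.

**A semi-random model.** Fix any shape. For each leaf, fix any distribution on affine forms that gives every form probability at most $2^{-H}$. Draw the labels independently. We call the result an *$H$-random* formula. The algorithm knows neither the shape nor the distributions.

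**Theorem 2.3.** *There is an absolute constant $c_0$ with the following property. Let $\mathbb F$ be a finite field, let $2\le k\le s$ and $0\le\rho\le\log_2s$ be integers, let $0<\varepsilon<1/2$, and put $N=4k(k+\rho+2)$. Let $\Phi$ be an $H$-random formula with at most $s$ leaves, fan-in at most $k$ and $\min(w,\sigma)\le\rho$, where*
$$H\ \ge\ c_0N\big(N\log s+\log(|\mathbb F|/\varepsilon)\big).$$
*Given these parameters and blackbox access to $\hat\Phi$, a randomized algorithm running in time*
$$s^{O(N)}\cdot\mathrm{poly}(n,\log|\mathbb F|,\log(1/\varepsilon))$$
*outputs, with probability at least $1-\varepsilon$, an alternating formula over $\mathbb F$ that has the same tree as $\Phi$ and computes $\hat\Phi$. The probability is over $\Phi$ and the coins of the algorithm.*

*For fixed $k$, the output can also be required to have size at most $\mathrm{size}(\Phi)$, and to be syntactic multilinear if $\Phi$ is promised to be so.*

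As is usual for small fields, the blackbox is queried over an extension $K$ of $\mathbb F$. Here $|K|\le|\mathbb F|\,s^{O(N)}/\varepsilon$, and $K=\mathbb F$ once $|\mathbb F|$ exceeds a bound of the form $s^{O(N)}/\varepsilon$.

The distribution $\mathcal D(X,\mathbb F)$ of [GKL11] uses binary gates and halves the variable set at random at each $\times$ gate. It stops with a linear form when at most $\beta=\Theta(\log^3n)$ variables remain. All constants are uniform in $\mathbb F$.

**Corollary 2.4.** *Fix $k$. Generalize $\mathcal D(X,\mathbb F)$ by letting an adversary choose every halving, and the number of terms (between 2 and $k$) of every $+$ gate. Allow any $\beta\ge c_k\log n$, for a suitable constant $c_k$. Over every finite field, a $\mathrm{poly}(n,\log|\mathbb F|)$ time algorithm outputs a syntactic multilinear formula for $\hat\Phi$ of size at most $\mathrm{size}(\Phi)$, except with probability*
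$$\frac1n+\frac{s}{|\mathbb F|}.$$
*Here $s=n^{O(\log k)}$ bounds the number of linear forms, and $s\le n^2$ for $\mathcal D(X,\mathbb F)$. The second term is absent if the wires above the linear forms carry arbitrary nonzero constants.*

*Proof.* There are fewer than $s$ such wires, so one of them is zero with probability at most $s/|\mathbb F|$. Condition on nonzero values for them and on the partitions. The shape has $w=0$. If halves must be rounded, the leaf depths differ by at most one and the shape is $\frac14$-balanced. The leaves are independent, with min-entropy at least $(\beta/2)\log_2|\mathbb F|$. Apply Theorem 2.3 with $\varepsilon=1/n$. ∎

Taking $\rho=\lfloor\log_2s\rfloor$ in Theorem 2.3 covers every shape. We do not obtain polynomial time for every shape, or for unbounded $k$. Our model also does not let a $+$ gate add a bare affine form to its product terms.

## 3 Basic Idea and Approach

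**Making the leaves uniform.** We restrict $\hat\Phi$ to a random affine subspace of dimension $N$ over $K$. Restriction is a universal hash function on affine forms, so the restricted leaves are close to uniform. From then on we handle explicit polynomials in $N$ variables.

**Finding the factors of the output gate.** If $f=A_1B_1+\dots+A_kB_k$, the largest component of the singular locus of $f$ is the common zero set of the $A_i$ and $B_i$. This gives the ideal they generate. Inside that ideal, a factor is recognized by its own singularities.

When the degrees differ, however, we learn a factor only modulo the factors of smaller degree. For example, $A_1B_1+A_2B_2$ is unchanged when $B_1$ becomes $B_1+hA_2$ and $B_2$ becomes $B_2-hA_1$. We therefore reconstruct a gate modulo an ideal generated by other gates. The cost is exponential in the number of generators. Generators of large degree can be dropped, which leaves at most $2kw$ of them.

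**Long paths.** If $w$ is large, we first reconstruct every factor except one "heavy" factor. We then subtract and divide, which exposes the heavy factor with no new generators. This leaves at most $2k\sigma$ generators.

**Linear factors.** The subtraction needs the other factors exactly. But if a leaf is among the generators, we have learned them only on a hyperplane. To recover the missing direction, we find a point at which all terms but one vanish to order three. (Products of two leaves are removed beforehand.) The quadratic part of $f$ at that point is a product of two differentials. The missing coefficients appear linearly in one of them, and we prove that the resulting linear system has a unique solution.

## 4 Preliminaries and Notations

**Lemma 4.1** (Schwartz–Zippel). *A nonzero polynomial of degree $D$ over the algebraic closure $\bar K$ vanishes at a uniform point with coordinates in $K$ with probability at most $D/|K|$.*

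**Lemma 4.2** (Leftover hash lemma [HILL99]). *Let $\pi$ be a random function into a finite set $S$, under which any two distinct inputs collide with probability at most $1/|S|$. Let $X$ be independent of $\pi$ and have min-entropy at least $H$. On average over $\pi$, the statistical distance of $\pi(X)$ from uniform is at most $\frac12\sqrt{|S|2^{-H}}$.*

Algebraic sets are taken over $\bar K$. The degree of such a set is the sum of the degrees of its irreducible components. The empty set has dimension $-1$.

**Lemma 4.3** (Bézout inequality [Hei83]). *A set defined by $t$ polynomials of degree at most $D$ in $M$ variables has degree at most $D^{\min(t,M)}$. Passing to the closure of a linear projection does not increase the degree. A proper algebraic subset of degree $\Delta$ lies in a hypersurface of degree at most $\Delta$.*

**Lemma 4.4** (Isolated solutions [Roj99, Main Theorem 1]). *Given $t$ polynomials of degree at most $D$ in $N$ variables over a finite field $K'$, one can list points over explicit extensions of $K'$ that include a conjugate of every isolated common zero. The algorithm has error probability $\varepsilon$ and takes time $(2D)^{O(N)}\mathrm{poly}(t,\log|K'|,\log(1/\varepsilon))$.*

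The cited theorem gives a univariate representation for square systems. The form above follows by taking $N$ random combinations of the equations, over a large enough extension, and factoring.

**Lemma 4.5** (Rational solutions [HW99]; see also [BSV21]). *For a system over $\mathbb F$ with a bounded number of variables and equations of bounded degree, a randomized $\mathrm{poly}(\log|\mathbb F|)$ time algorithm finds a solution over $\mathbb F$ or reports that none exists.*

We also use standard facts about regular sequences and Serre's normality criterion [Eis95, Chapters 17–18].

**Notation.** Let $K$ be the smallest extension of $\mathbb F$ with $|K|\ge s^{c_1N}/\varepsilon$, for a large absolute constant $c_1$. Let $R=K[z_1,\dots,z_N]$. For $I\subseteq R$, let $I_{\le e}$ be the set of its elements of degree at most $e$.

Choose $p(z)=p_0+\sum_iz_ip_i$ with $p_0,\dots,p_N\in K^n$ uniform, and put $L_\lambda=\ell_\lambda\circ p$. Let $F_a(y)$ be the polynomial computed at node $a$ when each leaf $\lambda$ is labeled by its own variable $y_\lambda$. Put $f_a=F_a(L)\in R$ and $\partial_\lambda=\partial/\partial y_\lambda$.

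An *antichain* is a set of nodes none of which lies above another. For an antichain $A$ we write:

- $I(A)$ for the ideal $(f_a:a\in A)$, and $V(A)$ for its zero set;
- $\mathrm{Sing}(A)$ for the set of points of $V(A)$ at which the differentials $df_a$, $a\in A$, are linearly dependent;
- $M(A)$ for the $K$-span of the forms $L_\lambda$ with $\lambda$ a leaf in $A$;
- $A_{<e}$ for the set of members of degree less than $e$;
- $A[a\to C]$ for $(A\setminus\{a\})\cup C$.

An antichain is *small* if it has at most $N-3$ members and does not contain the root.

## 5 Reconstructing Alternating Formulas

### 5.1 Structural Properties of Restricted Formulas

The two lemmas of this subsection are proved in Appendix A.

**Definition 5.1.** A *critical set* of a $+$ gate $a$ is obtained by choosing, for each term of $a$, either two distinct factors of that term or a critical set of one of its factors, and taking the union. Leaves have no critical sets. A *pair set* is a critical set in which the first option is always taken.

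The pair sets of $a$ are exactly its critical sets of least cardinality, and they have at most $2k$ members. By induction, $f_a\in I(C)^2$ for every critical set $C$ of $a$.

**Lemma 5.2.** *With probability at least $1-\varepsilon/2$ over $\Phi$ and $p$, the following hold for every antichain $A$ with $|A|\le N-1$.*

1. *Each $f_a$, $a\in A$, has degree $d_a$, and their top-degree forms are a regular sequence. The set $V(A)$ is nonempty and has pure codimension $|A|$. Every $h\in I(A)$ can be written as $\sum_ah_af_a$ with $\deg h_a\le\deg h-d_a$.*
2. *Suppose $|A|\le N-2$ and the subtree of a node $u$ contains no member of $A$. Then $f_u$ is not congruent modulo $I(A)$ to a polynomial of degree less than $d_u$.*
3. *$\mathrm{Sing}(A)$ is the union of the sets $V(A[a\to C])$, where $a\in A$ and $C$ is a critical set of $a$.*
4. *If $A$ is small, then $I(A)$ is prime and remains prime over $\bar K$.*

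From now on we assume these conclusions. They imply the independence property behind our lifting steps.

**Lemma 5.3.** *Let $a$ be a node. Let $B$ be an antichain that contains no proper descendant of $a$ and satisfies $|B|+2k(\rho+1)\le N-3$. Then the polynomials $(\partial_\lambda F_a)(L)$, for the leaves $\lambda$ in the subtree of $a$, are $K$-linearly independent modulo $I(B)$.*

### 5.2 Simulating Access to Subformulas

We store an ideal $I(B)$ as a basis of $I(B)_{\le s}$. By Lemma 5.2(1), the following operations are linear algebra in dimension $s^{O(N)}$.

- We can compute $M(B)=I(B)_{\le1}$.
- We can compute $I(B_{<e})$, since $I(B_{<e})_{\le s}=\sum_{j<e}I(B)_{\le j}R_{\le s-j}$.
- We can find exactly $|B|$ generators of $I(B)$, by taking a basis of $I(B)_{\le e}$ modulo $I(B_{<e})$ for each $e$.
- If $I(B)=\sum_iI(B_i)$ and $B\subseteq\bigcup_iB_i$, the stored space of $I(B)$ is the sum of the stored spaces of the $I(B_i)$.

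A point $\xi\in\bar K^N$ is a *witness* for a small antichain $B$ if
$$\{h\in R_{\le s}:h(\xi)=0\}=I(B)_{\le s}.$$
A witness thus determines $I(B)$. Parts 2 and 3 of Lemma 5.2 give two further properties.

- **(W1)** If the subtree of $u$ contains no member of $B$, then $f_u(\xi)\notin K$. In particular $f_u(\xi)\ne0$.
- **(W2)** The differentials $df_b(\xi)$, $b\in B$, are linearly independent.

Below, "efficiently" means in randomized time $s^{O(N)}\mathrm{poly}(\log|K|,\log(1/\varepsilon))$. The error probability of each such step is set to $\varepsilon/s^{O(N)}$, small enough that all of them together contribute at most $\varepsilon/4$.

**Lemma 5.4.** *Given $I(B)$, the following can be done efficiently.*

1. *If $B$ is small, find a witness for $B$.*
2. *If $|B|+2k\le N-3$, list witnesses for antichains $B[a\to C]$, together with the sizes of these antichains. Every entry has $a\in B$ and $C$ a critical set of $a$ with $|C|\le2k$. Every pair set of every $+$ gate in $B$ occurs.*

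The proof is in Appendix A.3.

Let $v$ be a $+$ gate, and let $A\cup\{v\}$ be an antichain with $v\notin A$ and $|A|\le2k\rho$. An *instance* for $(A,v)$ is a pair $(J,g)$ such that $J=I(A)$, $\deg g=d_v$, and $g\equiv cf_v\pmod J$ for some $c\in K^*$.

**Theorem 5.5.** *Given an instance for $(A,v)$, we can efficiently compute $I(A\cup C)$ for every pair set $C$ of $v$. For each such $C$ and each $+$ gate $a\in C$, we can also compute:*

1. *the ideal $J_a=I((A\cup C)_{<d_a})$, and a polynomial $g_a$ of degree $d_a$ that is congruent modulo $J_a$ to a nonzero constant multiple of $f_a$;*
2. *the ideal $I((A\cup C)[a\to C_a])$, for some critical set $C_a$ of $a$ with $|C_a|\le2k$.*

*We can tell which of these records belong to the same gate.*

*Proof.* Apply Lemma 5.4(2) to $I(A\cup\{v\})=J+(g)$. At a witness in which the gate $a$ has been replaced, we have $df_a=0$. So by (W2), the differentials of $J$ have rank $|A|$ there exactly when $a\notin A$. Keep the witnesses that pass this test, and among them those with the smallest antichains. They give precisely the ideals $I(A\cup C)$ for the pair sets $C$ of $v$.

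Fix $C$ and put $B=A\cup C$. Apply Lemma 5.4(2) to $B$, with the same rank test. We obtain witnesses $\xi$ for antichains $B[a\to C_a]$ with $a\in C$, and at least one for each $+$ gate in $C$. This gives item 2.

For such a $\xi$, search for $e$ and
$$h\in I(B)_{\le e}\setminus I(B_{<e})\quad\text{with}\quad dh(\xi)=0.$$
The choice $e=d_a$, $h=f_a$ works. Conversely, write any solution as $h=\sum_bh_bf_b$ with $\deg h_b\le e-d_b$. Then
$$0=dh(\xi)=\sum_{b\ne a}h_b(\xi)\,df_b(\xi),$$
so $h_b(\xi)=0$ for all $b\neq a$ by (W2). When $d_b=e$ the multiplier $h_b$ is a constant, so it is zero unless $b=a$. Since $h\notin I(B_{<e})$, we must have $d_a=e$ and $h_a\in K^*$. Taking $g_a=h$ gives item 1.

Finally, consider two records of the same degree $e$, coming from $C$ and $C'$. By Lemma 5.2(2), they belong to the same gate exactly when their polynomials are proportional modulo $I((A\cup C\cup C')_{<e})$. ∎

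**Test points.** Let $C,C'$ be pair sets of $v$, and let $E$ be a set of $+$ gates in $C$. Put
$$B=A\ \cup\ \big((C\cup C')\setminus E\big)\ \cup\ \bigcup_{a\in E}C_a. \tag{1}$$
This is an antichain with $|B|\le2k\rho+4k+4k^2$, so it is small and meets the size bound of Lemma 5.3. Its ideal is the sum of $I(A\cup C)$, $I(A\cup C')$ and the ideals of Theorem 5.5(2) for $a\in E$. We compute one witness $\xi$ for each triple $(C,C',E)$ and call it a *test point*. There are $s^{O(k)}$ test points.

By (W2), $V(A)$ is smooth at $\xi$. For a polynomial $h$, let $[h]$ be the restriction of $dh(\xi)$ to the tangent space of $V(A)$. The linear forms $[f_b]$, $b\in B\setminus A$, are independent.

Let $\mathfrak m$ be the ideal of $\xi$ in $K(\xi)[z]$. For $h\in J+\mathfrak m^2$, the class of $h$ modulo $J+\mathfrak m^3$ is a quadratic form $Q_\xi(h)$ on the tangent space. It is computed by linear algebra modulo $\mathfrak m^3$. If $h$ and $h'$ vanish at $\xi$, then $Q_\xi(hh')=[h][h']$. The *rank* of a quadratic form will mean the rank of its polar bilinear form, so that characteristic 2 needs no separate treatment.

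A term of $v$ is *active* at $\xi$ if exactly two of its factors lie in $C\cup C'$ and neither lies in $E$. These two factors form its *active pair*. A term is *quadratic* if it is the product of exactly two leaves.

**Lemma 5.6.** *At every test point,*
$$Q_\xi(g)=\sum_{T\text{ active}}\theta_T\,[f_a][f_b], \tag{2}$$
*where $\{a,b\}$ is the active pair of $T$. The coefficient $\theta_T$ is nonzero. It is the product of $c$, the wire constant of $T$, and the values at $\xi$ of the other factors of $T$. In particular, the rank of $Q_\xi(g)$ is twice the number of active terms.*

*Quadratic terms are always active. For every $C$, we can choose $C'$ and $E$ so that no other term is active. We can also choose them so that exactly one prescribed other term is active.*

*Proof.* The factors in $C\cup C'$ vanish at $\xi$, and those in $E$ lie in $\mathfrak m^2$. The remaining factors are nonzero at $\xi$ by (W1). Hence every inactive term lies in $\mathfrak m^3$, and (2) follows.

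To keep a term active, let $C'$ agree with $C$ on it and put none of its factors in $E$. For a quadratic term this is forced. To deactivate a term with at least three factors, let $C'$ differ from $C$ on it. To deactivate a non-quadratic term with two factors, put one of its $+$ gates in $E$. These choices are independent for different terms. ∎

### 5.3 The Reconstruction Algorithm RECONSTRUCT$(J,g,r)$

We first describe the output. The leaves of the quadratic terms of one $+$ gate form a *block*. Every other leaf is a block by itself. Let $M$ be a space of affine forms. A *copy of $a$ modulo $M$* is a formula obtained from the restricted subformula at $a$ by the following changes:

- reordering children;
- scaling nodes by elements of $K^*$, compensating on the wire above except at $a$ itself;
- writing the sum of the quadratic terms of each $+$ gate as an explicit quadratic form in some basis for the span of its block;
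- finally, adding an element of $M$ to each leaf label.

Let $G$ be the polynomial of a copy in its leaf variables, and let $L'$ be its tuple of labels. Then there are $c'\in K^*$ and an invertible block diagonal $K$-linear map $\tau$ with
$$G(\tau y)=c'F_a(y)\qquad\text{and}\qquad L'\equiv\tau L\pmod M. \tag{3}$$
By the chain rule, Lemma 5.3 also applies to the polynomials $(\partial_\lambda G)(\tau L)$.

**Input:** an instance $(J,g)$ for some unknown $(A,v)$, and a budget $r\in\mathbb N\cup\{\infty\}$.

**Output:** a copy of $v$ modulo $M(A)$ that computes $g$ modulo $J$, or ABORT.

**Step 1** *Recursing on the factors.* If $r=0$, ABORT. Otherwise apply Theorem 5.5 and compute the test points. For each $+$ gate $a$ among the factors of $v$, fix one record, with pair set $C(a)$, and call RECONSTRUCT$(J_a,g_a,r-1)$. If two or more calls abort, ABORT. If exactly one aborts, call its gate $u$ *heavy*.

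**Step 2** *Removing the quadratic terms.* Take a test point $\xi$ at which $Q_\xi(g)$ has least rank. Let $U$ be a complement of $M(A)$ in $M(B)$, with $B$ as in (1). Solve $Q_\xi(q)=Q_\xi(g)$ for $q\in\mathrm{Sym}^2U$. Write $q$ in a basis of the smallest subspace of $U$ on which it depends. Replace $g$ by $g-q$.

Call a test point *simple* if $Q_\xi(g)$ now has rank 2. At each simple point, factor $Q_\xi(g)$ into two linear forms over $K(\xi)$.

**Step 3** *Finding the other leaves.* For each simple point $\xi$ and each linear factor $\varphi$ of $Q_\xi(g)$, look for $t\in M(B)$ with $0\ne[t]\in K(\xi)\varphi$. Keep the forms found, identifying those that are proportional modulo $M(A)$.

**Step 4** *Lifting.* Let $(G,L')$ be the copy returned for a gate $a$ in Step 1, and put $C=C(a)$. Let $U_a$ be a complement of $M(A)$ in $M(A\cup C)$. Go through the simple points $\xi$ whose triple has the form $(C,C',E)$ with $a\notin E$, and through the linear factors $\varphi$ of $Q_\xi(g)$. Try to find $\mu_\lambda\in U_a$ such that
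$$\sum_\lambda(\partial_\lambda G)(L'(\xi))\cdot[L'_\lambda+\mu_\lambda]\ \in\ K(\xi)\varphi. \tag{4}$$
This is a linear system over $K$. At the first success, replace $L'$ by $L'+\mu$. Do this for every returned copy.

**Step 5** *Assembling the terms.* For each factor $a$ obtained in Step 3 or Step 4, let $h_a$ be the polynomial that it computes. Link $a$ and $b$ if, at some simple point $\xi$, both $h_a$ and $h_b$ vanish and $Q_\xi(g)$ is a multiple of $[h_a][h_b]$. The links partition these factors into classes.

For each class $P$ with $|P|\ge2$, take a simple point $\xi$ that links two of its members. Try to solve
$$Q_\xi(g)=\gamma_P\,Q_\xi\Big(\prod_{a\in P}h_a\Big),\qquad\gamma_P\in K. \tag{5}$$
If this succeeds, call $P$ *complete* and record the term $\gamma_P\prod_{a\in P}h_a$.

**Step 6** *The heavy factor.* If there is a heavy gate, let $P$ be the class that is not complete. Let $g_1$ be $g$ minus the recorded terms. Find $g'$ of least degree such that
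$$g_1\equiv g'\prod_{a\in P}h_a\pmod J.$$
Call RECONSTRUCT$(J,g',r)$, with the same ideal and the same budget. If it aborts, ABORT. Otherwise record the product of its output and the members of $P$.

**Step 7** Return the sum of $q$ and the recorded terms.

### 5.4 Uniqueness of the Lift

The key point is that Step 4 cannot accept a wrong solution.

**Theorem 5.7** (Uniqueness of the Lift). *Suppose $(G,L')$ is a copy of $a$ modulo $M(A\cup C)$. Then at least one of the systems (4) is solvable. Every solution of any of them turns $(G,L')$ into a copy of $a$ modulo $M(A)$.*

*Proof.* Take $\tau$ and $c'$ from (3). There are unique $\mu^*_\lambda\in U_a$ with $L'+\mu^*\equiv\tau L\pmod{M(A)}$. Given any $\mu$, write
$$\mu_\lambda-\mu^*_\lambda\equiv\sum_tc_{\lambda,t}f_t\pmod{M(A)},$$
where $t$ ranges over the leaves in $C$ and $c_{\lambda,t}\in K$.

Every form in $M(A\cup C)$ vanishes at $\xi$, so $L'(\xi)=\tau L(\xi)$. By the chain rule, the left side of (4) equals
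$$c'[f_a]+\sum_tD_t(\xi)\,[f_t],\qquad\text{where}\quad D_t=\sum_\lambda c_{\lambda,t}\,(\partial_\lambda G)(\tau L).$$

By (2), $\varphi$ is proportional to a single form $[f_b]$. The nodes $a$, $b$ and $t$ all lie in $B\setminus A$, where the forms $[f_\cdot]$ are independent. Moreover $a$ is not a leaf and $c'\ne0$. Hence (4) holds if and only if $b=a$ and $D_t(\xi)=0$ for all $t$.

Since $\xi$ is a witness, $D_t(\xi)=0$ means $D_t\in I(B)$. Since $a\in B$, Lemma 5.3 then forces every $c_{\lambda,t}$ to be zero. So any solution has $\mu=\mu^*$.

Conversely, Lemma 5.6 gives a simple point, with first pair set $C$, at which the term of $a$ is active. There $\mu^*$ is a solution for $\varphi$ proportional to $[f_a]$. ∎

**Lemma 5.8.** *Suppose every call in the recursion has $|A|\le2k\rho$. Then RECONSTRUCT meets its specification, and it does not abort when $r\ge\sigma(v)$.*

*Proof.* We use induction on the height of $v$.

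*Step 1.* By Theorem 5.5, the calls receive valid instances. Since $d_a\ge2$, the antichain $(A\cup C)_{<d_a}$ contains all the leaves in $A\cup C$. So each call that does not abort returns a copy modulo $M(A\cup C)$.

*Step 2.* By Lemma 5.6, only the quadratic terms are active at the chosen point. The map $t\mapsto[t]$ is injective on $U\otimes K(\xi)$. So $q$ is unique. It equals $c$ times the weighted sum of the quadratic terms, with their leaves projected to $U$ along $M(A)$. The image of its polar form is the span of these projected leaves, and this is the subspace used in Step 2.

After the subtraction, the simple points are the test points with exactly one active non-quadratic term. At such a point $Q_\xi(g)=\theta_T[f_a][f_b]$.

*Step 3.* Let $\varphi$ be proportional to $[f_b]$. By independence, a suitable $t$ exists exactly when $b$ is a leaf, and then $t$ is a nonzero multiple of $f_b$ modulo $M(A)$. Every leaf of a non-quadratic term lies in some pair set. By Lemma 5.6 it belongs to the active pair of that term at some simple point, so it is found.

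*Step 4* is correct by Theorem 5.7. At this stage we hold a copy modulo $M(A)$ of every factor of a non-quadratic term, except the heavy one. In particular, each $h_a$ is a nonzero constant multiple of $f_a$ modulo $J$.

*Step 5.* Suppose $h_a$ and $h_b$ vanish at $\xi$ and $[h_a][h_b]\ne0$. Then $a,b\in(C\cup C')\setminus E$. By independence, they are linked at $\xi$ exactly when they form the active pair of its active non-quadratic term. By Lemma 5.6, two factors are therefore linked exactly when they belong to the same term.

If $P$ is a whole term, then (5) is solvable and gives the coefficient of that term in $g$. Suppose instead that $P$ consists of the siblings of the heavy gate $u$, and that $|P|\ge2$. Then $u\notin C\cup C'$, and the ratio of the two quadratic forms in (5) is a $K^*$-multiple of $f_u(\xi)$. By (W1) this ratio is not in $K$. So the siblings of $u$ form the only class that is not complete.

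*Step 6.* Modulo $J$, the polynomial $g_1$ is a nonzero constant multiple of $f_u\prod_{a\in P}h_a$. The ideal $J$ is prime and contains no $h_a$. So $g'$ is a nonzero constant multiple of $f_u$ modulo $J$, and its degree is $d_u$ by Lemma 5.2(2). Thus $(J,g')$ is an instance for $(A,u)$, and Step 7 returns the required copy.

Finally, let $r\ge\sigma(v)\ge1$. All factors of $v$ have Strahler number at most $r$, and all but at most one have Strahler number at most $r-1$. So at most one call in Step 1 aborts, and the call in Step 6 does not abort. ∎

**Proof of Theorem 2.3.** Choose $p$ and interpolate $g=\hat\Phi\circ p$. Then $((0),g)$ is an instance for the empty antichain and the root.

First run RECONSTRUCT with $r=\rho$. A call with budget $r$ has $|A|\le2k(\rho-r)$, because only Step 1 enlarges $A$. A call is determined by its gate and by the at most $\rho$ places on the path from the root where Step 1 was used. So there are at most $s(s+1)^\rho$ calls.

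If this run aborts, then $\sigma>\rho$ by Lemma 5.8, and hence $w\le\rho$. In that case run RECONSTRUCT with $r=\infty$. Now no call aborts, Step 6 is never used, and there are at most $s$ calls. In the call for a gate $a$, the antichain consists of nodes of degree less than $d_a$, taken from one pair set for each $+$ gate above $a$. So it has at most $2kw\le2k\rho$ members.

Either way we efficiently obtain a copy $(G,L')$ of the root modulo the zero space. It computes $g$, so (3) holds with $c'=1$ and $L'=\tau L$.

It remains to return to $n$ variables. Put $\ell'=\tau\ell$, so that $\hat\Phi=G(\ell')$. For each $j\le n$,
$$\frac{\partial\hat\Phi}{\partial x_j}\circ p=\sum_\lambda\frac{\partial\ell'_\lambda}{\partial x_j}\cdot(\partial_\lambda G)(L').$$
We obtain the left side by interpolating $\hat\Phi(p(z)+te_j)$ in the variables $z$ and $t$, where $e_j$ is the $j$-th unit vector. By Lemma 5.3 with $B=\emptyset$, this linear system determines the coefficients $\partial\ell'_\lambda/\partial x_j$. The constant terms follow from $\ell'_\lambda(p_0)=L'_\lambda(0)$.

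We now hold $\Phi$ up to scalings and a change of basis in each block. Appendix B converts this into the required formula over $\mathbb F$, with error probability at most $\varepsilon/4$. We halt any run that exceeds the time bound. Together with Lemma 5.2, the total failure probability is at most $\varepsilon$. ∎

## A Proofs for Section 5

### A.1 Proof of Lemma 5.2

We begin with an effective transversality statement that holds in every characteristic. Note that $N=s^{O(1)}$.

**Lemma A.1.** *Let $1\le m\le N'\le N$. Let $P_1,\dots,P_m$ be nonconstant multilinear polynomials over $K$ in disjoint subsets of at most $s$ variables $y_\lambda$. Let the $L_\lambda$ be independent uniform affine forms over $K$ in $N'$ variables $z$. Except with probability $s^{O(N)}/|K|$, the following hold.*

1. *The set $Z=\{P_1(L)=\dots=P_m(L)=0\}$ has dimension at most $N'-m$.*
2. *The set of $\xi\in Z$ at which some $dP_i(L(\xi))$ vanishes has dimension at most $N'-m-1$.*
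3. *At every other point of $Z$, the differentials of the $P_i(L)$ are linearly independent.*

*Proof.* We first treat a generic coefficient vector $\gamma$ of $L$. On the space of pairs $(\gamma,z)$, use as coordinates $z$, the values $y=L(z)$, and the matrix $\Lambda$ of linear parts.

The equations $P_i(y)=0$ define a set of codimension $m$. A multilinear polynomial is squarefree, so its hypersurface is generically smooth. Hence the extra condition $dP_i(y)=0$ raises the codimension to at least $m+1$.

If no $dP_i(y)$ vanishes, these differentials are independent, because they involve disjoint variables. The Jacobian $dP(y)\Lambda$ is then a surjective linear function of $\Lambda$ with values in the $m\times N'$ matrices. Its rank drops in codimension $N'-m+1$, for a total codimension of $N'+1$. The three claims for generic $\gamma$ now follow from the theorem on the dimension of fibers.

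We next bound the exceptional set. Each claim bounds the dimension of a union of at most $s^N$ sets of the form
$$\{z: e_1=\dots=e_t=0,\ e_0\neq0\},$$
where the $e_i\in K[\gamma,z]$ have degree at most $D=O(Ns)$. Suppose one such set has dimension at most $r\ge-1$ for generic $\gamma$. Replace $e_0\ne0$ by $z'e_0=1$, and add $r+1$ affine equations in $z$ with indeterminate coefficients $\omega$.

For generic $(\gamma,\omega)$, this system in $N'+1$ unknowns has no solution. The same is then true of some $N'+2$ linear combinations of its equations over $\bar K$: choose each combination so that it vanishes on no component left by the previous ones.

By Lemma 4.3, the zero set of these combinations in $(\gamma,\omega,z,z')$-space has degree at most $(D+1)^{N'+2}$. Its projection to $(\gamma,\omega)$-space is not dense, so it lies in a hypersurface $W(\gamma,\omega)=0$ of at most that degree. If $W(\gamma,\cdot)\not\equiv0$, then a generic affine subspace of codimension $r+1$ misses our set, which therefore has dimension at most $r$. Apply Lemma 4.1 to a nonzero coefficient of $W$ as a polynomial in $\omega$, and take a union bound. ∎

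**Hashing.** The map $\ell\mapsto\ell\circ p$ sends affine forms over $\mathbb F$ into a set of size $|K|^{N+1}$. Two forms with different linear parts collide with probability $|K|^{-N-1}$. Two distinct forms with the same linear part never collide.

Given $p$, the $L_\lambda$ are independent. By Lemma 4.2, the tuple $L$ is therefore within statistical distance
$$\tfrac s2\sqrt{|K|^{N+1}2^{-H}}\le\varepsilon/4$$
of uniform, provided $c_0$ is large enough. So we may take $L$ to be uniform.

For every nonempty antichain $A$ with $|A|\le N-1$, apply Lemma A.1 in two ways:

- (α) to the polynomials $F_a$, $a\in A$, with $N'=N$;
- (β) for each $i\le N$, to their top-degree parts $F_a^\circ$, with $N'=N-1$, using the linear parts of the $L_\lambda$ with $z_i$ set to 1.

There are $s^{O(N)}$ applications. If $c_1$ is large enough, all of them succeed except with probability $\varepsilon/4$. We now deduce the four parts.

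**Part 1.** The degree $d_a$ part $f_a^\circ$ of $f_a$ is $F_a^\circ$ evaluated at the linear parts of $L$. By (β), the cone defined by the $f_a^\circ$ has dimension at most $N-|A|$. So these forms are a regular sequence, and in particular they are nonzero.

Their syzygies are generated by the trivial ones. Hence any cancellation of top forms in a representation $h=\sum h_af_a$ can be removed, which gives the degree bound. The homogenized equations define a projective complete intersection with no component at infinity. This gives the claim about $V(A)$.

**Part 2.** Suppose such a congruence holds. By Part 1, $f_u^\circ$ lies in the ideal generated by the $f_a^\circ$ with $a\in A$ and $d_a\le d_u$. Proper ancestors of $u$ have larger degree, so these nodes together with $u$ form an antichain. It has at most $N-1$ members, which contradicts the regularity in Part 1.

**Part 3.** By (α) and the chain rule, $\mathrm{Sing}(A)$ consists of the points $\xi\in V(A)$ at which some $dF_a(L(\xi))$ vanishes. It suffices to show that $dF_a(y)=0$ exactly when, for some critical set $C$ of $a$, all $F_b$ with $b\in C$ vanish at $y$.

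One direction holds because $F_a\in(F_b:b\in C)^2$. For the other, the terms of $a$ use disjoint variables, so each term has zero differential at $y$. Consider a term in which fewer than two factors vanish at $y$. It has a factor $b$ whose siblings are all nonzero at $y$. Then $dF_b(y)=0$, so $b$ is a $+$ gate and induction applies to it.

**Part 4.** Let $S$ be the quotient of $\bar K[z_0,\dots,z_N]$ by the homogenizations of the $f_a$. It is a complete intersection of dimension $N+1-|A|$, hence Cohen–Macaulay. We bound the dimension of its singular locus.

A critical set of a gate other than the root has at least four members. By Parts 1 and 3, $\mathrm{Sing}(A)$ thus has codimension at least $\min(|A|+3,N-1)\ge|A|+2$. So the singular points with $z_0\ne0$ form a set of dimension at most $N-|A|-1$.

At a singular point with $z_0=0$, the forms $f_a^\circ$ vanish and have dependent differentials. By (β), these points also form a set of dimension at most $N-|A|-1$.

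So $S$ is regular in codimension one, and Serre's criterion shows that it is normal. A normal graded ring whose degree zero part is a field is a domain. Dehomogenizing shows that $I(A)$ is prime over $\bar K$, and hence over $K$. ∎

### A.2 Proof of Lemma 5.3

Let $(c_\lambda)$ be a nonzero vector over $K$, indexed by the leaves in the subtree of $a$. For a node $u$ in that subtree, put
$$D_u=\sum_\lambda c_\lambda(\partial_\lambda F_u)(L),$$
so that $\deg D_u<d_u$. Call $u$ *marked* if $c_\lambda\neq0$ for some leaf $\lambda$ in its subtree. Suppose that $D_a\in I(B)$.

We walk down the tree. We maintain a marked node $u$ and an antichain $B'$ that contains no proper descendant of $u$ and satisfies $D_u\in I(B')$. We start with $u=a$ and $B'=B$.

On arriving at $u$, we discard from $B'$ all members of degree at least $d_u$. By Lemma 5.2(1), this preserves $D_u\in I(B')$. Afterwards no member of $B'$ is comparable with $u$.

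If $u$ is a leaf, then $D_u$ is a nonzero constant in a proper ideal, which is a contradiction. Otherwise
$$D_u=\sum_b\kappa_b\,\Pi_b\,D_b.$$
Here $b$ ranges over the factors of $u$, $\kappa_b\ne0$ is a wire constant, and $\Pi_b$ is the product of the $f_{b'}$ over the siblings $b'$ of $b$. There are two cases.

- If only one factor $b$ is marked, leave $B'$ unchanged.
- Otherwise choose a marked factor $b$ with $\sigma(b)<\sigma(u)$. Add to $B'$ the node $b$ and two factors of every other term. Every summand except that of $b$ now lies in $I(B')$.

In both cases $\Pi_bD_b\in I(B')$. By Lemma 5.2(2), no factor of $\Pi_b$ lies in $I(B')$. Provided $B'$ is small, this ideal is prime, so $D_b\in I(B')$. We then move to $b$.

It remains to check that $B'$ stays small. Each enlargement adds at most $2k$ nodes, and there are at most $\sigma$ enlargements. Also, the added nodes that survive at $u$ have degree less than $d_u$, so they come from at most $w$ gates above $u$. Therefore $|B'|\le|B|+2k(\rho+1)\le N-3$ throughout. The walk reaches a leaf, and we get the contradiction. ∎

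### A.3 Proof of Lemma 5.4

Let $X=V(B)$ in part 1, and $X=\mathrm{Sing}(B)$ in part 2. We have equations for $X$: the $|B|$ generators of $I(B)$ and, in part 2, the maximal minors of their Jacobian. So $X$ has degree $s^{O(N)}$.

In part 2 we look for the components of codimension at most $|B|+2k-1$. By Lemma 5.2, each of them is $V(B')$ for a small antichain $B'=B[a\to C]$ with $|C|\le2k$, and its codimension is $|B'|$.

Every pair set $C$ of a gate $a\in B$ does give a component. Indeed, consider another piece $V(B[a'\to C'])$ of $\mathrm{Sing}(B)$. Since $C$ has least cardinality among the critical sets of $a$, there is a node $u\in C'\setminus C$. The subtree of $u$ contains no member of $B[a\to C]$. By parts 2 and 4 of Lemma 5.2, $f_u$ does not vanish on $V(B[a\to C])$. So this set is contained in no other piece.

In both parts, we treat the relevant codimensions $j$ in increasing order. Take an extension $K'$ of $K$ of sufficiently large degree $s^{O(N)}\lceil\log(1/\varepsilon)\rceil$. Let $\Gamma$ be the subspace of projective $N$-space defined by $N-j$ uniform linear equations over $K'$.

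A uniform hyperplane contains a given nonempty irreducible set with probability at most $1/|K'|$. Cutting one hyperplane at a time, $\Gamma$ therefore meets a fixed projective set of dimension less than $N-j$ and degree $\Delta$ with probability at most $N\Delta/|K'|$. The set $R_{\le s}$ has only $|K|^{s^{O(N)}}$ elements. By a union bound, we may assume that $\Gamma$ misses all of the following:

- the components of $X$ of codimension greater than $j$;
- the points at infinity of each component $Z$ of codimension $j$;
- the sets $Z\cap\{h=0\}$, for each such $Z$ and each $h\in R_{\le s}$ that does not vanish on $Z$.

By the projective dimension theorem and the second item, $Z\cap\Gamma$ is finite and nonempty. By the third item and Lemma 5.2(4), its points are witnesses. They lie on no other component of codimension at most $j$, since those components are defined by elements of $R_{\le s}$. Hence they are isolated points of $X\cap\Gamma$, and Lemma 4.4 finds them up to conjugacy over $K'$.

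Discard every listed point that is outside $X\cap\Gamma$ or that lies on a component of smaller codimension, whose ideal we already know. Each remaining point is a witness for a component of codimension $j$, and every such component is represented. ∎

## B Descent to the Base Field, Size and Multilinearity

We are given the formula $G$ and the labels $\ell'=\tau\ell$ from the proof of Theorem 2.3.

**Descent to $\mathbb F$.** Replace the labels of each block by the reduced row echelon basis of their span, adjusting the constants above them. The true labels of a block are defined over $\mathbb F$, and they are linearly independent by Lemma 5.2(1). So the new labels and the new map $\tau$ are defined over $\mathbb F$.

Next, work from the bottom up. Scale each $+$ gate other than the root so that one of its nonzero coefficients becomes 1, compensating on the wire above it. Here the coefficients of a gate are its wire constants and the coefficients of its quadratic form.

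By induction, each node $a$ then computes an $\mathbb F^*$-multiple of $F_a\circ\tau^{-1}$ in the leaf variables. Indeed, suppose this holds for the factors of $a$, and that $a$ computes $\kappa F_a\circ\tau^{-1}$ with $\kappa\in K^*$. Then all coefficients of $a$ lie in $\kappa\mathbb F$, so making one of them equal to 1 puts $\kappa$ in $\mathbb F$. At the root we already have $\kappa=1$. Hence all constants now lie in $\mathbb F$.

**Restoring the quadratic terms.** Consider a block of $2m\le2k$ leaves, spanning a space $W$ of affine forms over $\mathbb F$. We hold a form $q\in\mathrm{Sym}^2W$ that is known to equal
$$t_1t_2+\dots+t_{2m-1}t_{2m} \tag{6}$$
for some basis $t_1,\dots,t_{2m}$ of $W$. We find such a basis by the usual Witt decomposition: find an isotropic vector, split off a hyperbolic plane, and repeat. Over a finite field this takes randomized polynomial time. The resulting formula has the same tree as $\Phi$.

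**Size and multilinearity for fixed $k$.** A leaf that is a block by itself is already a scalar multiple of the true label. For a larger block, we choose the basis in (6) with more care.

Call a subspace of $W$ *flat* if it is obtained by requiring some of the $n+1$ coefficients to vanish. At most $2k$ such conditions are ever needed, so there are at most $(n+2)^{2k}$ flat subspaces. The *support* of a subspace is the union of the supports of its elements.

For each tuple $(W_1,\dots,W_{2m})$ of flat subspaces, use Lemma 4.5 to try to solve (6) with $t_i\in W_i$. This is a quadratic system with $O(k^2)$ unknowns and equations. Among the solvable tuples, take one with the least sum of support sizes. If a multilinear output is wanted, consider only tuples in which $W_{2i-1}$ and $W_{2i}$ share no variable, for every $i$.

The true leaves, with the wire constants absorbed into them, give an admissible tuple: take $W_i$ to be all forms in $W$ whose support lies within that of the $i$-th true leaf. So the chosen basis has no more nonzero coefficients than the true one.

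Finally, the set of variables occurring in a block does not depend on the basis. So the factors of every non-quadratic term have the same variable sets as in $\Phi$. The output thus has size at most $\mathrm{size}(\Phi)$, and it is syntactic multilinear when this is required. ∎
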